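# Magnitude Pruning of Private Layers Can Make Top-k Bias Irremovable: Error Floors for Every Server

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the lightweight personalized federated learning scheme of Tan et al., a client uploads a fraction $k$ of its shared gradient and retains a fraction $r$ of its private weights, without error feedback. Their error bound adds a term of order $1-k$ to one of order $\sqrt{1-r}$. We study how far an arbitrary server, given unlimited rounds, can reduce the worst-case squared stationarity error of such clients. We assume exact gradients, fixed rates, selection by magnitude, and private step size $3/(4L)$. The losses are $L$-smooth, strongly convex in the private weights, and Polyak–Łojasiewicz after those weights are minimized out, with bounded minimizers. The optimal error floor vanishes if either compression is switched off. Together, the two create a floor that no server removes. Suppose that at least seven private weights are pruned, at least two are kept, and the condition number bound exceeds an absolute constant. Then the floor has order $1-k$ when $r\le k$. For $k\le1/5$ it has order $\sqrt{1-r}$, with the upper constant depending on $k$ and the condition number. The lower bounds use pruning to erase a client's state whenever the server observes it.

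## I. Introduction

### A. Background and Motivations

Parameter decoupling divides a federated model into shared base layers and a private head [2]. Tan, Zhang, Guo, Chang and Quek [1] make this architecture lightweight by sparsifying the base gradient and pruning the head in every round. For common rates $k$ and $r$, the rate-dependent part of their convergence bound is

$$\frac{2L_1M}{\eta}\sqrt{1-r}+(3-L\eta)G^2(1-k).\tag{1}$$

Here $\eta$ is the step size, $M$ bounds the weights, and $L_1,G$ bound the gradients. At the natural scales $\eta\asymp1/L$ and $L_1\asymp G\asymp LM$, this has order $L^2M^2(\sqrt{1-r}+1-k)$. Their algorithm allows masks chosen by magnitude, while their analysis treats the masks as uniformly random.

A floor such as (1) might come from the analysis, from the averaging rule, or from a lack of information in the uploads. The distinction matters in edge computing, where the base station can afford far more work than the devices. We therefore keep the clients of [1], with magnitude masks, and allow every possible server.

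Our results hold under Assumptions 1–3 and concern the stationarity measure (4). The lower bounds also need the restrictions on the head and the condition number stated in the abstract.

- **Pruning can make sparsification bias permanent.** Every server has worst-case error $\Omega(L^2M^2\min\{1-k,1-r\})$, even for two clients with jointly strongly convex losses (Theorem 1).
- **The square root in (1) is unavoidable.** For $k\le1/5$, every server has worst-case error $\Omega(L^2M^2\sqrt{1-r})$, although the squared norm of the pruned weights is only $O(M^2(1-r))$ (Theorem 2). We construct two random problems with different solutions whose entire upload histories have the same law.
- **The two errors combine through a minimum.** The optimal floor is $O(L^2M^2\min\{1-k,\kappa^{3/2}\sqrt{(1-r)/k}\})$, where $\kappa$ is the condition number (Theorem 3). This matches the first bound when $r\le k$, and the second for fixed $k$ and $\kappa$.

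### B. Related Works

*1) Sparsification.* Averaging Top-k gradients can diverge [3], and biased gradient methods have error floors [4]. These results concern particular update rules. Error feedback removes the bias by adding memory at the clients [5], [6]. The lower bounds of Huang et al. [7] allow the clients to be redesigned and tend to zero as the number of rounds grows.

*2) Pruning and personalization.* Upper bounds with a pruning term appear in [1], [8]. Our head update is iterative hard thresholding, and we use its standard descent inequality [9]. The recent lower bound for sparse least squares in [10] is computational and conditional, whereas ours are information-theoretic. We treat shared and private stationarity separately, as in [11].

*3) Information in partial gradients.* Gradient norms determine a smooth convex function that is bounded below, up to a constant [12]. Daniilidis and Drusvyatskiy [13] prove a stable version by integrating along descent curves, and our upper bound adapts their idea. Observing only a maximum and its index resembles the competing-risks problem, whose nonidentifiability is classical [14]. We also borrow the one-time pad [15] and the observation that piecewise contractions can have positive entropy [16].

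*4) Summary.* To our knowledge, earlier work gives no error floor for these clients that holds against all servers and arises only when both compressions are present.

Section II gives the model and Section III the analysis. Section IV discusses limitations and open cases, and Section V concludes.

## II. System Model

### A. Personalized Federated Learning Model

Client $n$ has loss $F_n(u,v)$, with base weights $u\in\mathbb R^d$ and head $v\in\mathbb R^D$. The objective is $\sum_n\gamma_nF_n(u,v_n)$, where the positive weights $\gamma_n$ sum to one.

### B. Gradient Sparsification and Model Pruning

Let $K=kd$ and $s=rD$ be positive integers. The map $\mathrm{Top}_j$ keeps the $j$ entries of largest magnitude and sets the others to zero. Ties favor the lower index. Each client starts from an $s$-sparse head $v_{n,0}$. On receiving $u_t$, it uploads

$$m_{n,t}=\mathrm{Top}_K\big(\nabla_uF_n(u_t,v_{n,t})\big)\tag{2}$$

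and updates its head by

$$v_{n,t+1}=\mathrm{Top}_s\big(v_{n,t}-\eta\nabla_vF_n(u_t,v_{n,t})\big),\qquad \eta=\frac3{4L}.\tag{3}$$

This is the client of [1, Algorithm 1] with exact gradients and magnitude masks, written in terms of the pruned head.

### C. Server Model and Error Floor

The server's *view* before round $t$ consists of its random seed and all earlier individual uploads. From this view it chooses $u_t$ by any measurable rule and decides whether $u_t$ is final. The final round $T$ must be almost surely finite. The server knows the dimensions, the rates, the weights $\gamma_n$, and the constants in the assumptions.

We measure stationarity by

$$\mathcal E_t=\Big\|\sum_n\gamma_n\nabla_uF_n(u_t,v_{n,t})\Big\|^2+\frac1{\eta^2}\sum_n\gamma_n\|v_{n,t+1}-v_{n,t}\|^2.\tag{4}$$

The *error floor* is $\mathcal E^*=\inf_{\text{server}}\sup_{\text{instance}}\mathbb E\,\mathcal E_T$. Time averages are covered by choosing $T$ at random.

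**Remark 1.** The measure in [1] is $\sum_n\gamma_n\|\nabla F_n\|^2$. For heterogeneous clients it can be positive at the exact uncompressed optimum, so it does not isolate the effect of compression. Since $\|v_{n,t+1}-v_{n,t}\|\le2\eta\|\nabla_vF_n\|$, our measure is at most four times theirs. Our upper bounds are claimed only for (4). We use (1) as a benchmark and do not rely on its proof.

## III. Error Floor Analysis

### A. Assumptions and Overview

**Assumption 1 (Smoothness).** Each $\nabla F_n$ is $L$-Lipschitz.

**Assumption 2 (Curvature).** Each $F_n(u,\cdot)$ is $\mu$-strongly convex, with minimizer $v_n(u)$. The reduced loss $\Phi_n(u)=F_n(u,v_n(u))$ satisfies $\|\nabla\Phi_n\|^2\ge2\mu(\Phi_n-\min\Phi_n)$. We write $\kappa=L/\mu$.

**Assumption 3 (Bounded Weights).** Each $\Phi_n$, and also $\Phi=\sum_n\gamma_n\Phi_n$, has a global minimizer of norm at most $M$. Moreover, $\|v_{n,0}\|\le M$ and $\|v_n(u)\|\le M$ for all $u$.

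Rescaling the losses and variables preserves $\kappa$ and $\mathcal E_t/(L^2M^2)$. For a lower bound it therefore suffices to give one random instance, with convenient $L$ and $M$, on which every server has large expected error.

The letters $c,C$ denote positive absolute constants. Let $\|f\|_*$ be the largest of $\sup|f|$, $\sup\|\nabla f\|$ and the Lipschitz constant of $\nabla f$. Fix two smooth functions:

- $S:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$;
- $\omega$, supported in $[-2,2]$, with $\omega(y)=y$ on $[-1,1]$.

For a uniform sign $\theta$, any $y$, and $0<\epsilon\le1$,

$$\mathbb E\big(y+\tfrac12\theta\epsilon\,\omega'(y)\big)^2=y^2+\tfrac14\epsilon^2\omega'(y)^2\ge\epsilon^2/4.\tag{5}$$

The lower bounds have two ingredients. Proposition 1 turns the pruned head into a relay that stores a random symbol and replaces it when the broadcast enters a prescribed region. Proposition 2 uses one symbol to conceal the sign of a step in the loss from one observation. Theorem 1 needs only the relay. Theorem 2 accumulates many concealed steps.

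### B. A Relay Built from Magnitude Pruning

**Proposition 1.** Let $s\ge2$ and $D-s\ge7$. Let $f:\mathbb R^d\to\mathbb R$ have a $B$-Lipschitz gradient. Let $f_{\alpha,\xi}$, for $\alpha\in\{0,1\}$ and $\xi\in\mathbb Z_4$, satisfy $\|f_{\alpha,\xi}-f\|_*\le B$. Let $\tau:\mathbb R^d\to[0,1]$ satisfy $\|\tau\|_*\le B$. There are constants $L\ge4$ and $C_B$, depending only on $B$, and a random loss $F$ and initial head with the following properties.

(a) $F$ is $L$-smooth and $L/2$-strongly convex in $v$, and $\min_vF(u,v)=f(u)$. The minimizing head and the initial head have norm at most $(1-r)^{-1/2}$.

(b) Under (3), the head has a *mode* $\alpha_t$ and a *symbol* $\xi_t$ such that

$$\nabla_uF(u_t,v_t)=\nabla f_{\alpha_t,\xi_t}(u_t)+a_t\nabla\tau(u_t),\qquad|a_t|\le C_B.$$

Here $\alpha_0=0$, and $a_t,\alpha_{t+1}$ depend only on $\tau(u_0),\dots,\tau(u_t)$.

(c) If $\tau(u_t)=\alpha_t$, the mode changes. Whenever the mode changes, $\|v_{t+1}-v_t\|\ge\eta$ and $\xi_{t+1}=\pi_t$. Otherwise $\xi_{t+1}=\xi_t$. The symbols $\xi_0,\pi_0,\pi_1,\dots$ are independent and uniform.

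*Proof.* Put $q=\min\{\lfloor(D-s)/7\rfloor,s-1\}$, so that $q\ge1$ and $s/q\le14/(1-r)$. Divide the head coordinates into:

- eight groups of $q$ consecutive coordinates, labeled $g=(\alpha,\xi)$, with all mode-0 groups first;
- $s-q\ge1$ *ballast* coordinates;
- the remaining, idle coordinates.

Let $\Gamma\ge40$ be large. Let $b$ equal $2/\sqrt q$ on the ballast and $0$ elsewhere. Let $\lambda_g$ be the sum of $\Gamma v$ over group $g$, divided by $\sqrt q$. Let $z$ be the first ballast coordinate of $\Gamma v-b$. It will serve as a clock.

Choose a smooth $\chi$ supported in $[2/3,4/3]$ and equal to $1$ near $1$. Set $A_0=S(\tau)$ and $A_1=S(1-\tau)$, so that $\max(A_0,A_1)=1$. For $g=(\alpha,\xi)$, put $A_g=A_\alpha$, $g'=(\alpha,\xi+1)$, and

$$\varrho_g(z)=\sum_{t\ge0:\ \pi_t=\xi}9^{-t}\chi(3^tz).$$

The summands have disjoint supports. Hence $\|\varrho_g\|_*\le C$ and $\varrho_g(0)=\varrho_g'(0)=0$. Define

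$$\begin{aligned}F(u,v)={}&f(u)+\frac\Gamma2\|\Gamma v-b\|^2+\Gamma\sum_g\Big[\tfrac12A_g(u)^2-A_g(u)\,\Gamma\omega(\lambda_g/\Gamma)\Big]\\&+\sum_gS(\lambda_g-\lambda_{g'})\big(f_g(u)-f(u)\big)-\sum_g\varrho_g(z)\,\omega(6\lambda_g).\end{aligned}\tag{6}$$

The quadratic term has Hessian $\Gamma^3I$ in $v$. The other terms together have an $O_B(\Gamma^2)$-Lipschitz gradient. For large $\Gamma$, the curvature claims thus hold with $L=9\Gamma^3/8$, and $\eta=2/(3\Gamma^3)$.

Consider the head that is constant on each group, with $\lambda_g=A_g(u)$, and has $\Gamma v=b$ off the groups. The last two sums in (6) vanish there, along with their gradients. This head is critical, hence minimizing, and gives $F=f(u)$. Its norm is at most $(\sqrt8+2\sqrt{s/q})/\Gamma\le(1-r)^{-1/2}$.

We maintain the following invariant at time $t$. Off the groups, $\Gamma v=b$, except that $z=3^{-t}$. One *active* group $(\alpha_t,\xi_t)$ is constant, with amplitude $\lambda\in[2/3,1]$. The other groups are zero. We start with active group $(0,\xi_0)$ and $\lambda=1$. This head is $s$-sparse and satisfies the norm bound in (a).

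At such a head, $S(\lambda_g-\lambda_{g'})$ is locally $1$ for the active group and locally $0$ for the others. This gives the gradient formula in (b), with $a_t$ a bounded function of $\alpha_t$, $\lambda$ and $\tau(u_t)$. The gradient step sends $z$ to $z/3$ and gives the amplitudes

$$\tfrac13\lambda+\tfrac23A_g\quad(g\text{ active}),\qquad \tfrac23A_g+\tfrac4\Gamma9^{-t}\mathbf 1\{\xi=\pi_t\}\quad(g=(\alpha,\xi)\text{ inactive}).$$

All lie in $[0,1]$, and the largest is at least $2/3$. Pruning therefore keeps the ballast and one whole group, which preserves the invariant.

The active group beats the other groups of its mode, because $2/9>4/\Gamma$. The unique best group of the other mode has symbol $\pi_t$. The comparison between these two candidates, including a tie, does not depend on any symbol. Neither does the winning amplitude. This proves (b).

If $\tau(u_t)=\alpha_t$, then $A_{\alpha_t}=0$, so the active amplitude drops to at most $1/3$ and loses. A change of mode moves the head by at least $2/(3\Gamma)\ge\eta$. This proves (c). ∎

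Both lower bounds use two equally weighted clients. Client 1 carries the relay. Client 2 has loss $\tilde f(u)+\frac L2\|v\|^2$, for a fixed quadratic $\tilde f$, and its head stays at zero. Its uploads carry no information about the random choices.

**Lemma 1.** Suppose that, whenever $\tau(u_t)\ne\alpha_t$, the upload is the same for all four values of $\xi_t$. Then, for every $t$, the symbol $\xi_t$ is uniform conditionally on the view before round $t$.

*Proof.* We use induction on $t$. The view determines whether the mode changes in round $t$. If it does, the new symbol $\pi_t$ is independent of everything observed through that round. If it does not, then $\tau(u_t)\ne\alpha_t$, so the upload leaves the conditional law of the unchanged symbol intact. ∎

### C. Concealing a Step from One Observation

For $x\in\mathbb R^4$, form two *blocks*

$$z_j=(p_j,y_j)=(x_{2j-1}+x_{2j},\ x_{2j-1}-x_{2j}),\qquad j=1,2.$$

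The two coordinate derivatives in block $j$ are $\partial_{p_j}\pm\partial_{y_j}$. Let $Q(x)=\sum_j(p_j^2+\frac12y_j^2)$. For $a\in\mathbb R^4$, let $\operatorname{Max}a$ denote its algebraically largest entry together with the lowest index attaining it.

**Proposition 2.** There are absolute constants $\rho\ge5$ and $\beta_0>0$, and functions $\varphi_\zeta,h_\zeta$ on $\mathbb R^4$ with finite $\|\cdot\|_*$, indexed by $\zeta\in\{+,-\}^2$, such that the following hold. For $|\beta|\le\beta_0$, write

$$O_{\zeta,\beta}(x)=\operatorname{Max}\nabla(Q+\varphi_\zeta+\beta h_\zeta)(x).$$

(a) $h_\zeta(x)=0$ if $\min_ix_i\le-5$, and $h_\zeta(x)=\mathbf 1\{\zeta=(+,+)\}$ if $\min_ix_i\ge5$.

(b) If $\|x\|\ge\rho$, then $\varphi_\zeta$ vanishes near $x$ and $O_{\zeta,\beta}(x)=\operatorname{Max}\nabla Q(x)$.

(c) For every $x$ and uniform $\zeta$, the observations $O_{\zeta,\beta}(x)$ and $O_{\zeta,-\beta}(x)$ have the same law.

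*Proof.* **Step 1: two block types with the same local maximum.** Define

$$\psi_+(y)=y,\quad e_+=0,\qquad\psi_-(y)=\min\{y+3,\,1+|y|\},\quad e_-=1.$$

Let $Q_\zeta$ vanish at $0$ and have partial derivatives $2p_j-e_{\zeta_j}\pm\psi_{\zeta_j}(y_j)$ in block $j$. The two are equal exactly on the *ridge* $y_j=c_j$, where $c_j=0$ for type $+$ and $c_j=-3$ for type $-$. Call a coordinate *leading* if its partial derivative is maximal within its block. That maximum is the block's *level*,

$$\ell_\pm(p,y)=2p-e_\pm+|\psi_\pm(y)|.$$

On the square $\Omega=(-1,1)^2$, both types have the same level $2p+|y|$.

Set $\varphi_\zeta=(Q_\zeta-Q)\,(1-S(\|x\|/\rho))$. The function $Q_\zeta-Q$ has a bounded Lipschitz gradient and vanishes at $0$. Hence $\|\varphi_\zeta\|_*$ is finite, and $\|\nabla\varphi_\zeta\|\le C_1$ with $C_1$ independent of $\rho$.

**Step 2: the step function.** In block $j$, consider the path that lowers the leading coordinate until it reaches the ridge and then follows the ridge:

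$$P_j((p,y),\sigma)=\big(p-\sigma,\ c_j+\operatorname{sgn}(y-c_j)(|y-c_j|-\sigma)_+\big),\qquad\sigma\ge0.$$

These maps form a semigroup in $\sigma$. Both $\ell_+$ and $\ell_-$ decrease along the path at rate at least $1$.

Choose a smooth $\nu$, compactly supported in $\Omega$, independent of $y$ for $|y|\le1/2$, and satisfying $2\int\nu(p,0)^2dp=1$. Put

$$\dot\nu_j=\partial_p\nu+\operatorname{sgn}(y-c_j)\,\partial_y\nu,\qquad\bar\nu_j(z)=\int_0^\infty\nu(P_j(z,\sigma))\,d\sigma.$$

Since $\nu$ is independent of $y$ near either ridge, these functions are smooth and bounded, with bounded derivatives. Also $\frac d{d\sigma}\nu(P_j)=-\dot\nu_j(P_j)$. Define

$$\Theta(z_1,z_2)=\begin{cases}\nu(z_1)\dot\nu_2(z_2),&\ell_+(z_1)>\ell_+(z_2),\\ \dot\nu_1(z_1)\nu(z_2),&\text{otherwise},\end{cases}$$

$$h(z_1,z_2)=\int_0^\infty\!\!\int_0^\infty\Theta\big(P_1(z_1,\sigma_1),P_2(z_2,\sigma_2)\big)\,d\sigma_1d\sigma_2,\qquad h_\zeta=\zeta_1\zeta_2\,h.$$

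Let $\iota_j=p_j-|y_j-c_j|$, the value of $p$ at which path $j$ joins its ridge. If $\iota_j<-5$, the path misses $\Omega$, so $h$ vanishes nearby. If $\iota_j>1$, the path joins its ridge before it can enter $\Omega$, so $h$ is locally independent of $z_j$.

Suppose that both $\iota_j>1$. If either type is $-$, its ridge misses $\Omega$ and $h=0$. If both are $+$, each branch of $\Theta$ contributes $\int\nu(p,0)^2dp$, and $h=1$. Since $|\iota_j-2\min(x_{2j-1},x_{2j})|\le3$, this proves (a).

**Step 3: regularity.** Let $z^*$ be the first point on the path from $z_2$ at which $\ell_+\le\ell_+(z_1)$. Splitting the inner integral at that point gives

$$\begin{aligned}R(z_1,z_2)&:=\int_0^\infty\Theta(z_1,P_2(z_2,\sigma))\,d\sigma\\&=\nu(z_1)\nu(z^*)+\dot\nu_1(z_1)\big(\bar\nu_2(z_2)-\bar\nu_2(z^*)\big).\end{aligned}$$

Thus, with $z=(z_1,z_2)$,

$$h(z)=\int_0^\infty R(P_1(z_1,\sigma),z_2)\,d\sigma=\int_0^\infty\Psi(\Lambda(z,\sigma))\,d\sigma.\tag{7}$$

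Here $\Psi$ is smooth and bounded, with bounded derivatives. The map $\Lambda$ lists $P_1(z_1,\sigma)$, $z_2$ and the corresponding $z^*$. It is continuous and piecewise affine, with finitely many pieces. The integrand vanishes unless $|\sigma-p_1|\le1$.

For fixed $z$, the map $\Lambda$ is affine near $(z,\sigma)$ for all but finitely many $\sigma>0$. Indeed, $P_j$ and $\ell_+\circ P_j$ are locally affine except when the path joins its ridge or crosses $y=0$. Consequently, $z^*$ is locally affine in $z_2$ and the target level, except at three or fewer levels. The target level $\ell_+(P_1(z_1,\sigma))$ is strictly decreasing, so it takes each exceptional value at most once.

The set where $\Lambda$ is not locally affine is a finite union of polyhedra of codimension one. By the preceding paragraph, none contains a segment in the $\sigma$ direction. Each therefore lies in the graph of an affine function $\sigma=\sigma_i(z)$.

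Dominated convergence now allows differentiation under the integral in (7). For any $z,z'$, the segment from $(z,\sigma)$ to $(z',\sigma)$ misses all these graphs, except for a set of $\sigma$ of measure $O(\|z-z'\|)$. The differentiated integrand is bounded on that set and changes by $O(\|z-z'\|)$ outside it. Hence $\|h\|_*<\infty$.

**Step 4: the visible derivative.** By (7) and the semigroup property, the derivative of $h$ in a leading coordinate of block 1 is $R(z_1,z_2)$. On the ridge this holds for both coordinates, by continuity. This derivative vanishes if $z_1\notin\Omega$.

Suppose that $z_1\in\Omega$ and $\ell_{\zeta_1}(z_1)\ge\ell_{\zeta_2}(z_2)$. Every later point of path 2 that lies in $\Omega$ has level below $\ell_+(z_1)$. Only the first branch of $\Theta$ contributes, so $R=\nu(z_1)\nu(z_2)$. By Fubini's theorem, the same statements hold for block 2. Therefore

$$\partial_ih(x)=\nu(z_1)\nu(z_2)\quad\text{whenever }i\text{ maximizes }\partial_iQ_\zeta(x).\tag{8}$$

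Let $\Delta_i=\max_l\partial_lQ_\zeta-\partial_iQ_\zeta$. We claim that

$$|\partial_ih-\nu(z_1)\nu(z_2)|\le C\Delta_i.\tag{9}$$

For $\Delta_i\ge1$, this follows from boundedness. Otherwise, let $j$ be the block of $i$. If $i$ is not leading, then $|y_j-c_j|\le\Delta_i/2$, and we move $y_j$ to the ridge. Next we raise $p_j$ by $\Delta_i/2$. Coordinate $i$ is now maximal, and the point has moved by $O(\Delta_i)$. Equation (8) and Lipschitz continuity give (9).

**Step 5: the observation.** First let $\|x\|\le\rho/4$, where $Q+\varphi_\zeta=Q_\zeta$. For small $\beta_0$, inequality (9) shows that adding $\beta h_\zeta$ preserves the set of maximizing indices. The observed value is

$$\max\{\ell_{\zeta_1}(z_1),\ell_{\zeta_2}(z_2)\}+\beta\,\zeta_1\zeta_2\,\nu(z_1)\nu(z_2).$$

It depends on $\beta$ only if both blocks lie in $\Omega$. In that case the levels, and hence the reported block, do not depend on $\zeta$. The reported index depends only on that block's type. Flipping the type of the *unreported* block therefore has exactly the effect of replacing $\beta$ by $-\beta$. This proves (c) on this ball.

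For the remaining points, consider any $x$ with a coordinate $i$, say in block 1, such that

$$\partial_ih\ne0\quad\text{and}\quad\partial_iQ\ge\max_l\partial_lQ-2C_1-1.\tag{10}$$

Step 2 gives $-5\le\iota_1\le1$ and $\iota_2\ge-5$. If $|y_1|>3$, then $i$ is not leading by Step 4, so $2|y_1|\le2C_1+1$. In either case $z_1$ is bounded. Condition (10) then bounds $2p_2+|y_2|$ from above. Together with $p_2\ge|y_2|-8$, this bounds $z_2$.

These bounds do not depend on $\rho$, so we can choose $\rho$ such that (10) never holds for $\|x\|>\rho/4$. There, every coordinate affected by $\beta$ lies at least $1$ below the maximum of $\nabla(Q+\varphi_\zeta)$. For small $\beta_0$, the observation does not depend on $\beta$. This proves (b) and completes (c). ∎

### D. Lower Bounds for Every Server

In this subsection, $\kappa_0$ is a sufficiently large absolute constant.

**Theorem 1.** Let $s\ge2$, $D-s\ge7$ and $\kappa\ge\kappa_0$. Under Assumptions 1–3,

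$$\mathcal E^*\ge cL^2M^2\min\{1-k,\,1-r\}.$$

This holds even for two equally weighted clients with jointly strongly convex losses.

*Proof.* We may assume $K<d$. Put $m=\lceil(d-K)/2\rceil$ and write $u=(x,y)\in\mathbb R^{d-m}\times\mathbb R^m$. Let $\epsilon$ be a small constant, let $R_0\ge12$ be a large one, and set $b_0=R_0/\sqrt m$. Define

$$f=\tfrac12\|x-b_0\mathbf 1\|^2+\tfrac12\|y\|^2,\qquad\tilde f=\tfrac12\|x+b_0\mathbf 1\|^2+\tfrac12\|y\|^2,$$

$$f_{0,\xi}=f+(-1)^\xi\frac\epsilon m\sum_j\omega(\sqrt m\,y_j),\qquad f_{1,\xi}=f,\qquad\tau=1-S(\|x\|/R_0).$$

Proposition 1 applies with an absolute $B$ that does not depend on $R_0$. The term $a_t\nabla\tau$ has the form $(ex,0)$, where $|e|\le C/R_0^2\le1/2$.

We check the hypothesis of Lemma 1. In mode 1 the gradient does not depend on the symbol. In mode 0, the condition $\tau\ne0$ gives $\|x\|<R_0/2$. Fewer than $m$ coordinates then satisfy $|x_i|\ge b_0/2$. Hence at least $d-2m+1\ge K$ of the partial derivatives $(1+e)x_i-b_0$ exceed $b_0/4$ in magnitude. A partial derivative that depends on $\xi$ has $|y_j|\le2/\sqrt m$, so its magnitude is at most $3/\sqrt m\le b_0/4$. It is never uploaded.

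Now condition on the final view. There are three cases.

- If $\|x\|>R_0/4$, the averaged $x$-gradient $(1+e/2)x$ has norm at least $1$.
- If $\|x\|\le R_0/4$ and $\alpha_T=1$, the mode changes, so $\mathcal E_T\ge1/2$.
- If $\alpha_T=0$, the sign $(-1)^{\xi_T}$ is uniform by Lemma 1. Applying (5) to each $\sqrt m\,y_j$ gives conditional expected error at least $\epsilon^2/4$.

Thus $\mathbb E\mathcal E_T\ge c$. The assumptions hold with absolute $L$, with $\mu=1$, and with

$$M^2=\max\{R_0^2d/m,\ (1-r)^{-1}\}\le C/\min\{1-k,1-r\}.$$

Rescaling gives the bound.

Finally, in the variables $(u,\Gamma^{3/2}v)$, the loss (6) is a quadratic with identity Hessian plus a function whose gradient is $O(\epsilon+1/\Gamma+\Gamma^2/R_0)$-Lipschitz. Choosing $\epsilon$ small, $\Gamma$ large, and then $R_0$ large makes it jointly strongly convex. ∎

In Theorem 1 the hidden bias is at most of the order of the perturbation caused by pruning. The next theorem hides a much larger one.

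**Theorem 2.** Let $k\le1/5$, $s\ge2$, $D-s\ge7$ and $\kappa\ge\kappa_0$. Under Assumptions 1–3,

$$\mathcal E^*\ge cL^2M^2\sqrt{1-r}.$$

The bound holds for the first term of (4) alone, with two equally weighted clients whose reduced losses are convex.

*Proof.* **Reduction to five variables.** Take five disjoint groups of $K$ consecutive base coordinates. Let $(x,w)\in\mathbb R^4\times\mathbb R$ be their sums divided by $\sqrt K$. Our losses depend on $u$ only through $(x,w)$. Partial derivatives are equal within each group, so (2) is equivalent to $\mathrm{Top}_1$ in these five variables. This embedding preserves gradient norms, smoothness, convexity and the inequality in Assumption 2.

**The instance.** Let $J$ be a large integer and $\theta$ a uniform sign, independent of the relay's symbols. Put $t_i=10\rho i$ for $8J\le i<16J$. Identify $\{+,-\}^2$ with $\mathbb Z_4$ by any bijection. Summing over $i\equiv\alpha\pmod2$, define

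$$H_{\alpha,\xi}(x)=\sum_ih_{\xi+\lfloor i/2\rfloor}(x-t_i\mathbf 1),\qquad U_{\alpha,\xi}(x)=\sum_i\varphi_{\xi+\lfloor i/2\rfloor}(x-t_i\mathbf 1).$$

Term $i$ has nonzero gradient only where $|\min_lx_l-t_i|\le\rho$. These regions are disjoint, so both sums have uniformly bounded and uniformly Lipschitz gradients. Every fourth term has type $(+,+)$. Proposition 2(a) therefore gives

$$H_{\alpha,\xi}(x)=\tfrac18\,\#\{i:t_i\le\min_lx_l\}+O(1).\tag{11}$$

Moreover, $H_{\alpha,\xi}=0$ if $\min_lx_l\le70\rho J$, and $H_{\alpha,\xi}=J$ if $\min_lx_l\ge160\rho J$.

For a small constant $\epsilon$, set

$$\begin{aligned}f&=Q(x)+\tfrac12w^2+\theta\epsilon\,\omega(w/\sqrt J)\,H_{0,0}(x),\\ f_{\alpha,\xi}&=Q(x)+\tfrac12w^2+U_{\alpha,\xi}(x)+\theta\epsilon\,\omega(w/\sqrt J)\,H_{\alpha,\xi}(x),\\ \tilde f&=Q(x-400\rho J\mathbf 1)+\tfrac12w^2.\end{aligned}$$

Let $\tau$ be a smooth $20\rho$-periodic function of $\bar x=\frac14\sum_lx_l$, with values in $[0,1]$, that equals $i\bmod2$ when $|\bar x-t_i|\le\rho$.

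Since $|H_{0,0}|=O(J)$, the last term of $f$ has an $O(\epsilon)$-Lipschitz gradient. Thus $f$ is $1/2$-strongly convex in $(x,w)$, with minimizer $0$. By (11), Proposition 1 applies with an absolute $B$ independent of $J$. The minimizers of $\tilde f$ and $f+\tilde f$ have norm $O(J)$.

**The view is independent of $\theta$.** The terms containing $\theta$ vanish outside the closed set

$$\mathcal U=\{\min_lx_l\ge70\rho J,\ |w|\le2\sqrt J\}.$$

On $\mathcal U$, all four $x$-derivatives of client 1 are at least $280\rho J-O(1)$, while its $w$-derivative is $O(\sqrt J)$. For large $J$, the upload is therefore the Max of the four $x$-derivatives.

Translating $Q$ along $\mathbf 1$ adds the same number to these four derivatives, and so does $a_t\nabla\tau$. Neither number depends on $\theta$ or on the symbols. Hence Proposition 2 applies on $\mathcal U$, with $\beta=\theta\epsilon\,\omega(w/\sqrt J)$, to the one index $i$ (if any) whose terms have nonzero gradient.

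If $\tau(u_t)\ne\alpha_t$, then $\|x-t_i\mathbf 1\|\ge\rho$ for all $i\equiv\alpha_t\pmod 2$. By Proposition 2(b), the upload does not depend on $\xi_t$, whether or not $u_t\in\mathcal U$. Lemma 1, applied for each value of $\theta$, shows that $\xi_t$ is uniform given $\theta$ and the view. By Proposition 2(c), the conditional law of the next upload is then the same for both values of $\theta$. By induction, the whole history, including $u_T$, is independent of $\theta$.

**The final error.** The averaged $x$-gradient is $\nabla Q(x-200\rho J\mathbf 1)+O(1)$. If $\min_lx_l<170\rho J$, its squared norm exceeds $J$. Otherwise $H_{\alpha,\xi}=J$, and the averaged $w$-derivative is

$$w+\tfrac12\theta\epsilon\sqrt J\,\omega'(w/\sqrt J).$$

By (5), its conditional mean square is at least $\epsilon^2J/4$.

Take $J=\lceil J_0/\sqrt{1-r}\rceil$ for a large absolute constant $J_0$. The assumptions hold with absolute $L$, with $\mu=1/2$, and with $M=O(J)$. Hence $\mathbb E\mathcal E_T/(L^2M^2)\ge c/J$, which proves the theorem. ∎

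**Remark 2.** The proof explains the square root. Let $\delta=M\sqrt{1-r}$ be the scale of the pruned weights. The relay conceals one step of height about $L\delta^2$ in each interval of length about $\delta$. Over a distance $M$ these steps add up to $LM\delta$. An uncertainty of that size in the loss allows a squared gradient error of order $L^2M\delta$.

### E. Upper Bounds

**Theorem 3.** Under Assumptions 1–3, for all rates and any number of clients,

$$\mathcal E^*\le CL^2M^2\min\Big\{1-k,\ \kappa^{3/2}\sqrt{(1-r)/k}\Big\}.$$

*Proof.* **First bound.** Start at $u_0=0$ and use the averaging rule of [1], namely $u_{t+1}=u_t-\eta\bar m_t$ with $\bar m_t=\sum_n\gamma_nm_{n,t}$. Let $\bar g_t$ be the averaged base gradient, and put

$$V_t=\sum_n\gamma_n\big(F_n(u_t,v_{n,t})-\min F_n\big).$$

Then $V_0\le\frac52LM^2$. Since $\|\nabla F_n\|^2\le2L(F_n-\min F_n)$, we also have $\|\bar g_t-\bar m_t\|^2\le2L(1-k)V_t$.

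The new head is a nearest $s$-sparse vector to the gradient step, and the old head is $s$-sparse. Hence the increment $\Delta v$ satisfies $\langle\nabla_vF_n,\Delta v\rangle\le-\|\Delta v\|^2/(2\eta)$. Smoothness now gives

$$\begin{aligned}V_{t+1}&\le V_t-\frac\eta2\|\bar g_t\|^2+\frac\eta2\|\bar g_t-\bar m_t\|^2-\frac1{8\eta}\sum_n\gamma_n\|v_{n,t+1}-v_{n,t}\|^2\\&\le(2-k)V_t-\frac\eta8\mathcal E_t.\end{aligned}$$

If $T_0(1-k)\le1$, then $(2-k)^{T_0}\le3$, so $\frac\eta8\sum_{t<T_0}\mathcal E_t\le3V_0$. Stop at a uniform time below $T_0=\lfloor1/(1-k)\rfloor$. For $k=1$, let $T_0\to\infty$. This proves the first bound.

**Second bound: approximate queries.** We may assume $\sqrt{1-r}\le1/(4\kappa)$, since otherwise the first bound suffices. While the server holds $u$ fixed, the distance $e_t=\|v_{n,t}-v_n(u)\|$ satisfies

$$e_{t+1}\le(1+\sqrt{1-r})\Big(1-\frac3{4\kappa}\Big)e_t+M\sqrt{1-r}\le\Big(1-\frac1{2\kappa}\Big)e_t+M\sqrt{1-r}.$$

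Fix $\delta>2\kappa LM\sqrt{1-r}$. Head norms grow by at most $2M$ per round, so the server knows how long to wait until $e_t\le\delta/L$. Since $\nabla\Phi_n(u)=\nabla_uF_n(u,v_n(u))$, it then receives

$$m=\mathrm{Top}_K(\nabla\Phi_n(u)+e),\qquad\|e\|\le\delta.$$

In particular, $\sqrt k\,\|\nabla\Phi_n(u)\|\le\|m\|+\delta$. The map $v_n$ is $\kappa$-Lipschitz, so $\nabla\Phi_n$ is $2\kappa L$-Lipschitz. As a partial minimum of $F_n$, the function $\Phi_n$ also satisfies the quadratic upper bound with constant $L$.

**Second bound: estimating values.** Given $\|u\|\le M$, let $W_0=\Phi_n(u)-\min\Phi_n\le2LM^2$. Starting from $u$, take steps of length $\varsigma=\delta/(2\kappa L)$ in the direction $-m$ until $\|m\|\le3\delta$. Estimate $W_0$ by the sum of $\varsigma\|m\|$ over these steps.

Each step lowers the current gap $W$ by $\varsigma\|m\|$, up to an error of $\frac32\varsigma\delta$. The decrease is therefore at least $\frac12\varsigma\|m\|$, which is at least $\frac12\varsigma\sqrt{k\mu W}$ by Assumption 2. Thus $\sqrt W$ falls by at least $\frac14\varsigma\sqrt{k\mu}$ per step, and the total path length is at most $4\sqrt{W_0/(k\mu)}$.

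At termination,

$$W\le\min\{W_0,\ 8\delta^2/(k\mu)\}\le3\delta\sqrt{W_0/(k\mu)}.$$

The total estimation error is at most $9\delta\sqrt{W_0/(k\mu)}\le\varepsilon:=13\delta M\sqrt{\kappa/k}$.

Compute these estimates for every client on a finite net of the ball of radius $M$. Choose the net fine enough to contain an $\varepsilon$-minimizer of $\Phi$. The point $\hat u$ with the least weighted estimate has $\Phi(\hat u)-\min\Phi\le3\varepsilon$, so $\|\nabla\Phi(\hat u)\|^2\le6L\varepsilon$.

Hold $\hat u$ until all heads are, and remain, within $\delta/L$ of $v_n(\hat u)$, and then stop. This gives $\mathcal E_T\le12L\varepsilon+10\delta^2$. Letting $\delta\downarrow2\kappa LM\sqrt{1-r}$ proves the second bound. ∎

**Remark 3.** Table I combines the three theorems. Its last two rows require $s\ge2$, $D-s\ge7$ and $\kappa\ge\kappa_0$. No constant depends on $d$ or $D$.

**Table I. The optimal error floor**

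| Regime | $\mathcal E^*/(L^2M^2)$ |
|---|---|
| $k=1$ or $r=1$ | $0$ |
| $r\le k<1$ | $\Theta(1-k)$ |
| $k\le1/5$ | $\Theta_{k,\kappa}(\sqrt{1-r})$ |

In particular, no sum of a function of $k$ and a function of $r$ describes the optimal floor. Such a sum would vanish everywhere if it vanished on both boundaries.

## IV. Extensions and Future Works

Two quantitative gaps remain. For $k>1/5$ and $1-r\ll1-k$, our lower bound has order $1-r$ and does not match Theorem 3. For small $k$, we do not know whether the factor $k^{-1/2}$ is needed. Also, the losses in Theorem 2 have convex reduced losses but are not jointly convex. We leave the jointly convex case of that theorem open.

The lower bounds are worst-case statements in exact arithmetic for the client (2)–(3). They do not cover random masks, error feedback, changing rates or a decaying private step size. The second server in Theorem 3 uses a number of rounds exponential in $d$, so it identifies the information available rather than giving a practical method.

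## V. Conclusions

We have bounded the error that any server can reach with magnitude-based lightweight clients, and determined its order in two regimes. Under our assumptions, each of the orders $1-k$ and $\sqrt{1-r}$ in [1] is unavoidable in one regime, although either compression alone has zero floor. Pruning weights that are never transmitted can thus permanently limit what the server learns about the shared model.
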